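# Necessary and sufficient conditions for uniform strong consistency of the empirical orthant-based tail value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical lower and upper orthant tail value-at-risk (TVaR) of Beck and Mailhot for i.i.d. nonnegative risks in dimension $d\ge2$, without smoothness assumptions. We control the relative error simultaneously over a set of conditioning events, on each of which the loss has a finite positive mean, and over all levels that leave a tail mass of at least $\delta_n$, where $\delta_n$ is nonincreasing. In the upper orthant, if $n^\kappa\delta_n$ is nondecreasing for some $\kappa<1$, strong consistency is equivalent to the convergence of one explicit series. In the lower orthant, assume that $\sqrt n\,\delta_n$ is nondecreasing and that the conditioning events have probabilities bounded away from zero. Then the series condition is necessary, and it is sufficient when $\delta_n/\sqrt{\log\log n/n}\to\infty$. This growth condition is also necessary if the loss is heavy tailed on a conditioning event of probability less than one, and in two heavy-tailed one-parameter models no estimator can do without it. Under a finite variance and further stated conditions, we obtain an exact uniform law of the iterated logarithm and a uniform central limit theorem for the lower orthant estimator.

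## 1. Introduction

Capital requirements in insurance and finance are set from the tail of a loss distribution. For a random variable $Y$ with cumulative distribution function (cdf) $F_Y$, the two standard measures are the value-at-risk (VaR) and the tail value-at-risk,

$$\mathrm{VaR}_\alpha(Y)=\inf\{t:F_Y(t)\ge\alpha\},\qquad \mathrm{TVaR}_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_u(Y)\,du .$$

For dependent risks that cannot be aggregated, Embrechts and Puccetti [12] replaced the quantile by a level set of the joint cdf or survival function (sf). Cossette *et al.* [7, 8] developed this idea into the lower and upper orthant VaR and TVaR. These are curves or surfaces, indexed by a level and by thresholds for all the risks but one.

Beck and Mailhot [4] introduced empirical versions of the orthant TVaR. Their main result, Theorem 3.7 of [4], gives almost sure convergence at one level and one vector of thresholds. It relies on the level set theory of Di Bernardino *et al.* [9], and so requires a twice differentiable cdf with a nondegenerate gradient, together with a continuous estimate of that cdf. Bairakdar *et al.* [2] later adapted the estimators to the range value-at-risk. Pointwise convergence does not tell us how much of the estimated curve can be trusted. The question matters in the lower orthant, where the curve approaches an asymptote as the available tail mass vanishes.

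More is known about related univariate problems. Mason [21] characterized strong laws for linear functions of order statistics, Haeusler and Mason [17] treated sums of extreme values under regular variation, and Hall and Wellner [18] studied the mean residual life on the whole half-line. At a fixed level, Bartl and Eckstein [3] obtained optimal finite-sample deviations for the TVaR, and Mulumudi *et al.* [22] bounded the absolute error uniformly over a class of losses. Alexander [1] and Giné and Koltchinskii [16] developed ratio limit theorems for classes of sets and of bounded functions. Our problem involves an unbounded class, a vanishing tail mass and, in the lower orthant, a tail mass that must itself be estimated.

In this paper, we determine when the relative error tends to zero almost surely, uniformly over the thresholds and over all levels with tail mass at least $\delta_n$. Under the integrability and monotonicity conditions of Assumption A below, two conditions govern the answer:

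- a series condition (S), which prevents a single observation from dominating a tail average;
- the condition (B) that $\delta_n$ be of larger order than $\sqrt{\log\log n/n}$.

Condition (S) characterizes consistency in the upper orthant. In the lower orthant, (S) is necessary and (S) and (B) together are sufficient. Both are necessary when the loss is heavy tailed on a nontrivial conditioning event. To our knowledge, no such characterization has been given for these estimators. Condition (S) is in the spirit of Feller's strong law [14], and its proof borrows the slicing and localized envelopes of [1, 16].

Section 2 recalls the risk measures and the classical results we use. Section 3 contains the consistency theorems, the exact rate under a finite variance, and a lower bound for arbitrary estimators. Section 4 evaluates the conditions in examples, and Section 5 concludes.

## 2. Notation and preliminaries

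Let $\mathbf X\in\mathbb R_+^d$ have law $P$. Fix a coordinate $i$ and write $Y=X_i$ and $\mathbf Z=\mathbf X_{\setminus i}$. The thresholds $z=\boldsymbol x_{\setminus i}$ range over $[0,\infty]^{d-1}$, and vector inequalities are componentwise. Set

$$F(t,z)=P(Y\le t,\mathbf Z\le z),\qquad p(z)=P(\mathbf Z\le z),\qquad \bar F(t,z)=P(Y>t,\mathbf Z>z).$$

We observe i.i.d. copies $\mathbf X^{(j)}=(Y_j,\mathbf Z_j)$ of $\mathbf X$, with empirical measure $P_n$. The functions $F_n,p_n,\bar F_n$ are computed from $P_n$. We put

$$\rho_n=\|F_n-F\|_\infty,\qquad \lambda_n=\sqrt{2\log\log n/n},$$

and abbreviate "with probability one" to wp1. All probability spaces are completed, so that suprema of jointly Borel functions over Borel sets are measurable.

### 2.1. Lower orthant tail value-at-risk

**Definition 2.1.** For $0\le\alpha<p(z)$, the lower orthant VaR and TVaR are

$$q(\alpha,z)=\inf\{t\ge0:F(t,z)\ge\alpha\},\qquad T(\alpha,z)=\frac1{p(z)-\alpha}\int_\alpha^{p(z)}q(u,z)\,du. \tag{2.1}$$

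In [4] these are denoted $\underline{\mathrm{VaR}}_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)$ and $\underline{\mathrm{TVaR}}_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)$. We take the integral as the definition, which allows for atoms. The set of all $\alpha$-quantiles is

$$\mathcal Q(\alpha,z)=\{t\ge0:F(t-,z)\le\alpha\le F(t,z)\}.$$

### 2.2. Upper orthant tail value-at-risk

**Definition 2.2.** For $0\le\alpha<1$, the upper orthant VaR and TVaR are

$$\bar q(\alpha,z)=\inf\{t\ge0:\bar F(t,z)\le1-\alpha\},\qquad \bar T(\alpha,z)=\frac1{1-\alpha}\int_\alpha^1\bar q(u,z)\,du. \tag{2.2}$$

### 2.3. A common representation

Let $A_z=\{\mathbf Z\le z\}$ in the lower orthant and $A_z=\{\mathbf Z>z\}$ in the upper orthant. With $Y_z=Y\mathbf 1_{A_z}$, define

$$G(t,z)=P(Y_z>t),\qquad Q(v,z)=\inf\{t\ge0:G(t,z)\le v\},$$

$$L(s,z)=\int_0^sQ(v,z)\,dv,\qquad h(s,z)=L(s,z)/s.$$

Their empirical versions are $G_n$, $L_n$ and $h_n$. The minimization formula below is that of Rockafellar and Uryasev [23].

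**Proposition 2.3.** *If $\mathbb EY_z<\infty$ and $0<s\le s'\le1$, then*

$$L(s,z)=\int_0^\infty\min\{s,G(t,z)\}\,dt=\min_{t\ge0}\{st+\mathbb E(Y_z-t)_+\}, \tag{2.3}$$

$$T(\alpha,z)=h(p(z)-\alpha,z),\qquad \bar T(\alpha,z)=h(1-\alpha,z), \tag{2.4}$$

$$L(s,z)\le L(s',z)\le (s'/s)L(s,z). \tag{2.5}$$

*Every minimizer in (2.3) is at most $h(s,z)$. In the lower orthant with $s=p(z)-\alpha$, the set of minimizers is $\mathcal Q(\alpha,z)$.*

*Proof.* Since $Q(v,z)>t$ exactly when $v<G(t,z)$, Fubini's theorem gives the first equality. The function being minimized is convex, is at least $st$, and has right derivative $s-G(t,z)$. This identifies and bounds its minimizers, and evaluating it at $Q(s,z)$ gives the second equality. A change of variable gives (2.4), and (2.5) holds because $Q(\cdot,z)$ is nonnegative and nonincreasing. □

In the lower orthant, we call $z$ a *heavy-tailed point* if $0<\mathbb EY_z<\infty$ and

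$$\limsup_{\alpha\uparrow p(z)}\frac{q(\alpha,z)}{T(\alpha,z)}<1. \tag{HT}$$

By Karamata's theorem [5], this holds when $G(\cdot,z)$ is regularly varying with index less than $-1$. The derivative of $\log h(s,z)$ equals $-(1-Q(s,z)/h(s,z))/s$ almost everywhere. Hence (HT) provides $\gamma_0,s_0>0$ such that

$$h(s,z)/h(s',z)\ge(s'/s)^{\gamma_0},\qquad 0<s\le s'\le s_0. \tag{2.6}$$

### 2.4. Classical limit theorems

We use three known results.

**(R1)** A pointwise measurable VC-subgraph class $\mathcal G$ with a square-integrable envelope is Donsker [26, Theorems 2.5.2 and 2.6.7] and satisfies the compact law of the iterated logarithm [11]. In particular, for each $\mathcal H\subset\mathcal G$,

$$\limsup_n\lambda_n^{-1}\sup_{g\in\mathcal H}|(P_n-P)g|=\sup_{g\in\mathcal H}\sqrt{\mathrm{Var}\,g}\quad\text{wp1}.$$

Applied to orthants, this gives $\rho_n=O_P(n^{-1/2})$ and Kiefer's bound [20], $\limsup\rho_n/\lambda_n\le1/2$ wp1.

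**(R2)** If $Pg^2<\infty$, then $\limsup\pm(P_n-P)g/\lambda_n=\sqrt{\mathrm{Var}\,g}$ wp1 [19]. If $g$ is integrable and $Pg^2=\infty$, then $\limsup|(P_n-P)g|/\lambda_n=\infty$ wp1 [25].

**(R3)** Let $S_n$ be a sum of $n$ bounded i.i.d. variables with mean zero and variance one, and let $0<\phi_n\uparrow\infty$. If $\sum_n\phi_nn^{-1}e^{-\phi_n^2/2}=\infty$, then wp1 $S_n>\sqrt n\,\phi_n$ infinitely often [15].

**Lemma 2.4.** *Let $0<p(z)<1$ and $\sigma^2=p(z)(1-p(z))$, and let $\sqrt n\,d_n$ be positive and nondecreasing. If wp1 $p_n(z)>p(z)-d_n$ for all large $n$, then $\liminf d_n/\lambda_n\ge\sigma$.*

*Proof.* By (R2), $\phi_n=\sqrt n\,d_n/\sigma$ tends to infinity, so the series in (R3) must converge. Its $n$th partial sum is at least $\phi_1e^{-\phi_n^2/2}\log n$. Therefore $\phi_n^2\ge2\log\log n-O(1)$. □

## 3. Estimation of the multivariate orthant TVaR

### 3.1. Lower orthant TVaR

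**Definition 3.1.** The estimator $T_n(\alpha,z)$ is (2.1) computed from $F_n$, that is,

$$T_n(\alpha,z)=h_n(p_n(z)-\alpha,z).$$

When $p_n(z)\le\alpha$ it is undefined, and we set $T_n(\alpha,z)=\infty$.

This is the integral (3.1) of [4], without discretization. We first settle pointwise convergence for an arbitrary estimate of $F$, smooth or not.

**Proposition 3.2.** *Let $\mathbb EY_z<\infty$ and $0<\alpha<p(z)$. Let $F_n^*$ be any cdf's on $\mathbb R_+^d$ with $\|F_n^*-F\|_\infty\to0$. The lower orthant TVaR of $F_n^*$ at $(\alpha,z)$ converges to $T(\alpha,z)$ if and only if the mean of $Y_z$ under $F_n^*$ converges to $\mathbb EY_z$.*

*Proof.* By (2.3),

$$(p(z)-\alpha)T(\alpha,z)=\mathbb EY_z-\int_0^\infty(\alpha-F(t,z))_+\,dt.$$

For large $n$ the same identity holds for $F_n^*$, with both sides possibly infinite. Choose $t_0$ with $F(t_0,z)>\alpha$. For large $n$ both integrands vanish beyond $t_0$, so the integrals differ by at most $t_0\|F_n^*-F\|_\infty$. The factors $p(z)-\alpha$ converge as well. □

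**Remark 3.3.** Proposition 3.2 removes the smoothness conditions from Theorem 3.7 of [4]. It also shows that the theorem needs a condition on the means if it is read as covering every continuous, uniformly consistent estimate of $F$. Indeed, mix a continuous $F$ with the cdf of $(Y+n^2,\mathbf Z)$, giving the latter weight $1/n$. The mixture is continuous and within $1/n$ of $F$, but its TVaR tends to infinity. For the empirical cdf, the condition on the means is the strong law of large numbers.

### 3.2. Upper orthant TVaR

**Definition 3.4.** The estimator $\bar T_n(\alpha,z)$ is (2.2) computed from $\bar F_n$, that is, $\bar T_n(\alpha,z)=h_n(1-\alpha,z)$.

Here the tail mass $1-\alpha$ is known. This accounts for the difference between the two theorems below.

### 3.3. Consistency

**Assumption A($\kappa$).**

1. $\mathcal Z$ is a nonempty Borel set of thresholds, and $0<\mathbb EY_z<\infty$ for every $z\in\mathcal Z$.
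2. The sequence $\delta_n\in(0,1)$ is nonincreasing, and $n^\kappa\delta_n$ is nondecreasing.
3. In the lower orthant, $p(z)\ge\delta_1$ for every $z\in\mathcal Z$.

Finitely many terms of $(\delta_n)$ can be changed without affecting the results. Let $D_n=\{(\alpha,z):z\in\mathcal Z,\ 0\le\alpha\le p(z)-\delta_n\}$, and define the uniform relative errors

$$e_n=\sup_{(\alpha,z)\in D_n}\left|\frac{T_n(\alpha,z)}{T(\alpha,z)}-1\right|,\qquad \bar e_n=\sup_{z\in\mathcal Z,\ 0\le\alpha\le1-\delta_n}\left|\frac{\bar T_n(\alpha,z)}{\bar T(\alpha,z)}-1\right|.$$

In either orthant, let

$$W_n=W_n(\mathbf X)=\sup_{z\in\mathcal Z}\frac{Y_z}{L(\delta_n,z)}.$$

Our two conditions are

$$\sum_{n\ge1}P(W_n>n)<\infty \tag{S}$$

and

$$\delta_n/\lambda_n\to\infty. \tag{B}$$

**Theorem 3.5 (lower orthant).** *Suppose that Assumption A(1/2) holds.*

*(a) If $e_n\to0$ wp1, then (S) holds.*

*(b) If (S) and (B) hold, then $e_n\to0$ wp1.*

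*(c) If $\mathcal Z$ contains a heavy-tailed point $z$ with $p(z)<1$, then $e_n\to0$ wp1 if and only if both (S) and (B) hold.*

**Theorem 3.6 (upper orthant).** *Suppose that Assumption A($\kappa$) holds for some $\kappa\in[0,1)$. Then $\bar e_n\to0$ wp1 if and only if (S) holds.*

The proofs require three auxiliary results. The first is a deviation bound for orthants inside a set $E$. It depends only on the expected number of observations in $E$, and it vanishes with that number. By an orthant we mean a product of $d$ half-lines, possibly equal to $\mathbb R$, restricted to $\mathbb R_+^d$. We write $N_n(B)=nP_n(B)$.

**Lemma 3.7.** *Let $E$ be measurable, $M\ge nP(E)$, $0<\epsilon\le1$ and $r\ge0$. Outside an event of probability at most $2(6d)^d(M+M^d)e^{-\epsilon r}$, every orthant $O\subset E$ satisfies*

$$|N_n(O)-nP(O)|\le\epsilon\,nP(O)+r+2. \tag{3.1}$$

*Proof.* Suppose first that $M\le1$. A violation of (3.1) forces $N_n(E)\ge j$, where $j$ is the least integer greater than $r+2$. This has probability at most $M^j/j!\le Me^{2-j}\le Me^{-r}$.

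Now let $M>1$ and $\nu=nP(\cdot\cap E)$. On each axis, the quantiles of the marginal of $\nu$ give at most $dM$ points such that every open interval they determine has mass at most $1/d$. Consider the open and closed half-lines ending at these points, together with $\emptyset$ and $\mathbb R$. There are at most $6dM$ such sets, and every half-line lies between two of them whose difference has mass at most $1/d$.

Taking products and intersecting with $E$ gives a family $\mathcal B$ of at most $(6dM)^d$ sets. For every orthant $O\subset E$ there are $B^-,B^+\in\mathcal B$ with $B^-\subset O\subset B^+$ and $\nu(B^+\setminus B^-)\le1$.

For $B\in\mathcal B$, the binomial moment generating function gives

$$\mathbb E\exp\{\pm\epsilon(N_n(B)-\nu(B))\}\le\exp\{\epsilon^2\nu(B)\}.$$

Thus $|N_n(B)-\nu(B)|\le\epsilon\nu(B)+r$ except with probability $2e^{-\epsilon r}$. If this holds for all $B\in\mathcal B$, then

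$$(1-\epsilon)(\nu(O)-1)-r\le N_n(O)\le(1+\epsilon)(\nu(O)+1)+r,$$

which implies (3.1). A union bound completes the proof. □

**Proposition 3.8.** *In either orthant, suppose that A($\kappa$) holds for some $\kappa\in[0,1)$ and that (S) holds. Then*

$$\sup_{z\in\mathcal Z}\ \sup_{\delta_n\le s\le1}\left|\frac{L_n(s,z)}{L(s,z)}-1\right|\to0\quad\text{wp1}.$$

*Proof.* By (2.5) and the conditions on $\delta_n$,

$$W_m\le W_n\le(n/m)^\kappa W_m,\qquad m\le n. \tag{3.2}$$

Hence $W_n/n$ is nonincreasing. The function $\tau=\inf\{n:W_n\le n\}$ of $\mathbf X$ therefore satisfies

$$\mathbb E\tau=1+\sum_nP(W_n>n)<\infty.$$

Put $b=1/(1-\kappa)$. If $\tau\le u^bn$ with $0<u\le1$, then (3.2) gives $W_n\le n^\kappa\tau^{1-\kappa}\le un$. Thus

$$\{W_n>un\}\subset\{\tau>u^bn\},\qquad 0<u\le1. \tag{3.3}$$

*Step 1: moderate observations.* Fix $\epsilon\in(0,1/5)$. For integers $k,l\ge0$, let

$$n_k=\lceil(1+\epsilon)^k\rceil,\qquad E_{k,l}=\{\tau>2^{-bl}n_k\},\qquad M_{k,l}=n_{k+1}P(E_{k,l}).$$

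Summing a geometric series,

$$\sum_kM_{k,l}=\mathbb E\sum_{k:\,n_k<2^{bl}\tau}n_{k+1}\le K2^{bl},$$

where $K$ depends only on $\epsilon$ and $\mathbb E\tau$. Consequently

$$\sum_{k,l}(M_{k,l}+M_{k,l}^d)\,e^{-\epsilon2^{l/2}}\le\sum_l(K2^{bl}+K^d2^{bld})\,e^{-\epsilon2^{l/2}}<\infty.$$

Apply Lemma 3.7 with $E=E_{k,l}$, $M=M_{k,l}$ and $r=2^{l/2}$, at the two sample sizes $n_k$ and $n_{k+1}$. By the Borel–Cantelli lemma, wp1 the resulting inequalities hold for all large $k$, simultaneously for all $l$.

Take $n_k\le n\le n_{k+1}$, $z\in\mathcal Z$ and $u\in(0,1]$. Write $\ell=L(\delta_n,z)$, and choose $l$ with $2^{-l}\le u<2^{1-l}$. By (3.3), the orthant $O=\{Y_z>un\ell\}$ is contained in $E_{k,l}$. Moreover,

$$N_{n_k}(O)\le N_n(O)\le N_{n_{k+1}}(O),\qquad 2^{l/2}+2\le4/\sqrt u,$$

and $n_{k+1}\le(1+2\epsilon)n_k$ for large $k$. Hence wp1, for all large $n$, all $z\in\mathcal Z$ and all $u\in(0,1]$,

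$$|G_n(un\ell,z)-G(un\ell,z)|\le5\epsilon\,G(un\ell,z)+\frac4{n\sqrt u}. \tag{3.4}$$

*Step 2: large observations.* Fix $u_0\in(0,1)$. Since $\mathbb E\tau<\infty$, we have $\max_{j\le n}\tau(\mathbf X^{(j)})/n\to0$ wp1. By (3.3), for all large $n$, $G_n(t,z)=0$ for every $z\in\mathcal Z$ and every $t\ge u_0n\ell$.

For the true distribution,

$$\int_{u_0n\ell}^\infty G(t,z)\,dt\le\ell R_n,\qquad R_n=\mathbb E(W_n-u_0n)_+ .$$

By (3.2) and (3.3),

$$R_n\le u_0\sum_{m\ge n}P(W_n>u_0m)\le u_0\sum_{m\ge n}P(\tau>u_0^bm)\to0.$$

*Step 3: integration.* For nonnegative numbers with $|x-y|\le\eta y+r$ and $\eta\le1$, we have

$$|\min(s,x)-\min(s,y)|\le\eta\min(s,y)+r.$$

Use the integral formula in (2.3), split at $t=u_0n\ell$, and apply (3.4) below that point and Step 2 above it. This gives

$$|L_n(s,z)-L(s,z)|\le5\epsilon L(s,z)+4\ell\int_0^{u_0}\frac{du}{\sqrt u}+\ell R_n .$$

Since $\ell\le L(s,z)$ for $s\ge\delta_n$, the supremum in the statement has upper limit at most $5\epsilon+8\sqrt{u_0}$ wp1. Let $\epsilon$ and $u_0$ tend to zero along a sequence. □

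**Lemma 3.9.** *Suppose that A($\kappa$) holds for some $\kappa\in[0,1)$. In the upper orthant, $\bar e_n\to0$ wp1 implies (S). In the lower orthant, $e_n\to0$ wp1 implies (S), provided that $\sup_{z\in\mathcal Z}(p_n(z)-p(z))_+=O(\delta_n)$ wp1.*

*Proof.* Fix $z$, let $Y_{j,z}$ be the value of $Y_z$ at $\mathbf X^{(j)}$, and put $m_n(k)=h_n(k/n,z)$ for real $k\in(0,n]$. By (2.3),

$$k\,m_n(k)=\min_{t\ge0}\Big\{kt+\sum_{j\le n}(Y_{j,z}-t)_+\Big\},$$

and a minimizer is at most $m_n(k)$. Let $0<k'\le n-1$ and $k'\le k\le k'+1$. Separating the last term of the sum gives

$$k\,m_n(k)\ge k'm_{n-1}(k')+Y_{n,z}-m_n(k),$$

and therefore

$$Y_{n,z}\le k'\{m_n(k)-m_{n-1}(k')\}+2m_n(k). \tag{3.5}$$

Let $s=\delta_{n-1}$, and consider any $z\in\mathcal Z$ with $Y_{n,z}>0$. In the upper orthant, take $k'=(n-1)s$ and $k=ns$. In the lower orthant, take $\alpha=p(z)-s$ and

$$k'=(n-1)(p_{n-1}(z)-\alpha),\qquad k=n(p_n(z)-\alpha)=k'+1-\alpha.$$

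In both cases $0<k'\le Cns$ for large $n$, with $C$ not depending on $z$ or $n$. Also, $m_{n-1}(k')$ and $m_n(k)$ are the estimators at times $n-1$ and $n$ of the same quantity $h(s,z)$.

Write $\varepsilon_n$ for $e_n$ or $\bar e_n$, as appropriate. Since $s\,h(s,z)=L(\delta_{n-1},z)\le2L(\delta_n,z)$, inequality (3.5) yields

$$\frac{W_n(\mathbf X^{(n)})}{n}\le2C(\varepsilon_n+\varepsilon_{n-1})+\frac{4(1+\varepsilon_n)}{n\delta_{n-1}}.$$

The right side tends to zero wp1, because $n\delta_n\ge\delta_1n^{1-\kappa}$. The events $\{W_n(\mathbf X^{(n)})>n\}$ are independent, so the second Borel–Cantelli lemma gives (S). □

*Proof of Theorem 3.6.* Combine (2.4), Proposition 3.8 and Lemma 3.9. □

*Proof of Theorem 3.5.* (a) If $p=1$ on $\mathcal Z$, then $p_n\le p$ there and Lemma 3.9 applies. Otherwise, take $z\in\mathcal Z$ with $p(z)<1$. Finiteness of $e_n$ forces $p_n(z)>p(z)-\delta_n$, so $\lambda_n=O(\delta_n)$ by Lemma 2.4. By (R1), $\rho_n=O(\delta_n)$ wp1, and Lemma 3.9 applies again.

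(b) For $(\alpha,z)\in D_n$, write $s=p(z)-\alpha$ and $\hat s=p_n(z)-\alpha$. By (R1) and (B),

$$|\hat s/s-1|\le\rho_n/\delta_n\to0\quad\text{wp1}.$$

By (2.5) applied to $P_n$, the estimator $h_n(\hat s,z)$ lies between $h_n(s,z)$ and $(s/\hat s)h_n(s,z)$. The claim follows from Proposition 3.8.

(c) It remains to show that $e_n\to0$ wp1 implies (B). We may assume that $\delta_n\to0$, since (B) is otherwise trivial. At the heavy-tailed point $z$, take $\alpha=p(z)-2\delta_n$ and

$$\hat s_n=2\delta_n+p_n(z)-p(z).$$

By the proof of (a), wp1 we have $\hat s_n>\delta_n$ for large $n$ and $\hat s_n\to0$. Part (a) and Proposition 3.8 give $h_n(\hat s_n,z)/h(\hat s_n,z)\to1$, while consistency gives $h_n(\hat s_n,z)/h(2\delta_n,z)\to1$. By (2.6), $\hat s_n/(2\delta_n)\to1$, that is, $p_n(z)-p(z)=o(\delta_n)$ wp1. Lemma 2.4 with $d_n=\eta\delta_n$ now gives $\liminf\delta_n/\lambda_n\ge\sigma/\eta$ for every $\eta>0$. □

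### 3.4. Rate of convergence

We now work in the lower orthant and assume that $c_0=\inf_{z\in\mathcal Z}\mathbb EY_z>0$. Then $T(\alpha,z)\ge h(1,z)\ge c_0$. Define

$$g_{t,c,z}=\Big(\frac{\max(Y,t)}c-1\Big)\mathbf 1_{A_z},$$

$$\mathcal H=\{g_{t,T(\alpha,z),z}:z\in\mathcal Z,\ 0\le\alpha<p(z),\ t\in\mathcal Q(\alpha,z)\}.$$

The next result requires neither a density nor unique quantiles.

**Theorem 3.10.** *Suppose that A(1/2) and (B) hold, that $\delta_n\to0$ and that $c_0>0$. If $\mathbb EY^2<\infty$, then wp1*

$$\limsup_n\frac1{\lambda_n}\sup_{(\alpha,z)\in D_n}(p(z)-\alpha)\left|\frac{T_n(\alpha,z)}{T(\alpha,z)}-1\right|=\sup_{g\in\mathcal H}\sqrt{\mathrm{Var}\,g}<\infty .$$

*If $\mathbb EY_z^2=\infty$ for some $z\in\mathcal Z$, the upper limit is infinite wp1.*

*Proof.* We begin with the comparison of optimal values that is standard in stochastic programming [24]. Fix $(\alpha,z)\in D_n$. Write $T=T(\alpha,z)$ and $T_n=T_n(\alpha,z)$, keep $s$ and $\hat s$ as above, and let $\hat q$ be the empirical version of $q(\alpha,z)$. Assume that $\rho_n<\delta_n$.

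For $R=P$ or $R=P_n$, put

$$\Psi_R(t)=Rg_{t,T,z}-\alpha(t/T-1).$$

By (2.3), $\Psi_P$ has minimum $0$, attained on $\mathcal Q(\alpha,z)$. Likewise, $\Psi_{P_n}$ has minimum $\hat s(T_n/T-1)$, attained at $\hat q$. Hence, for every $t\in\mathcal Q(\alpha,z)$,

$$(P_n-P)g_{\hat q,T,z}\le\hat s\,(T_n/T-1)\le(P_n-P)g_{t,T,z}. \tag{3.6}$$

Moreover, $F_n(\hat q-,z)\le\alpha\le F_n(\hat q,z)$, so

$$\hat q\in\mathcal Q(\alpha',z)\quad\text{for some }\alpha'\ge0\text{ with }|\alpha'-\alpha|\le\rho_n. \tag{3.7}$$

Suppose that $\mathbb EY^2<\infty$. The class $\mathcal H$ is contained in

$$\mathcal G=\{g_{t,c,z}:c\ge c_0,\ 0\le t\le2c,\ z\in[0,\infty]^{d-1}\}.$$

This class has envelope $1+Y/c_0$ and is pointwise measurable. It is VC-subgraph, since its subgraphs are Boolean combinations of a fixed number of half-spaces. Thus (R1) applies.

Let $T'=T(\alpha',z)$. By (2.5) and (B), wp1 both $T'/T$ and $\hat s/s$ tend to one uniformly on $D_n$. We have

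$$g_{\hat q,T,z}=(T'/T)\,g_{\hat q,T',z}+(T'/T-1)\mathbf 1_{A_z},\qquad g_{\hat q,T',z}\in\mathcal H .$$

By (3.6), uniformly on $D_n$,

$$s\,|T_n/T-1|\le(1+o(1))\sup_{g\in\mathcal H}|(P_n-P)g|+o(\rho_n).$$

The upper bound follows from (R1).

For the lower bound, fix $g=g_{t,T,z}\in\mathcal H$. The corresponding pair $(\alpha,z)$ belongs to $D_n$ for large $n$. The right inequality in (3.6) and (R2) give

$$\liminf_n\lambda_n^{-1}s\,(T_n/T-1)\le-\sqrt{\mathrm{Var}\,g}\quad\text{wp1}.$$

Apply this to a sequence in $\mathcal H$ whose variances approach the supremum.

Finally, suppose that $\mathbb EY_z^2=\infty$, and fix $\alpha\in(0,p(z))$. By (3.7), $\hat q$ remains bounded. The identity

$$g_{t,T,z}=\frac{Y_z}T+\frac1T\int_0^t\mathbf 1\{Y\le u,\mathbf Z\le z\}\,du-\mathbf 1_{A_z}$$

and (3.6) show that $\hat s(T_n/T-1)=(P_n-P)Y_z/T+O(\rho_n)$. The conclusion follows from (R1) and the second part of (R2). □

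The same argument gives the central limit theorem that [4] leaves for further research. For a Borel set $D\subset\{(\alpha,z):z\in\mathcal Z,\ 0\le\alpha<p(z)\}$ and $0<\eta<1$, let

$$\omega_D(\eta)=\sup\left\{\frac{|t-q(\alpha,z)|}{T(\alpha,z)}:(\alpha,z)\in D,\ \alpha'\ge0,\ |\alpha'-\alpha|\le\eta(p(z)-\alpha),\ t\in\mathcal Q(\alpha',z)\right\}.$$

**Corollary 3.11.** *Suppose that A(1/2) holds, $\sqrt n\,\delta_n\to\infty$, $c_0>0$, $\mathbb EY^2<\infty$, and $\omega_D(\eta)\to0$ as $\eta\downarrow0$. Then, in probability,*

$$\sup_{(\alpha,z)\in D\cap D_n}\sqrt n\left|(p(z)-\alpha)\Big(\frac{T_n(\alpha,z)}{T(\alpha,z)}-1\Big)-(P_n-P)g_{q(\alpha,z),T(\alpha,z),z}\right|\to0 .$$

*The process $\sqrt n(P_n-P)g_{q(\alpha,z),T(\alpha,z),z}$ converges weakly in $\ell^\infty(D)$ to a centered Gaussian process.*

*Proof.* Now $\rho_n/\delta_n\to0$ in probability. Take $t=q(\alpha,z)$ in (3.6). By (3.7), with probability tending to one, the two functions in (3.6) belong to $\mathcal G$ and differ by at most $\omega_D(\rho_n/\delta_n)$ in supremum norm. Since $\mathcal G$ is Donsker, asymptotic equicontinuity shows that the two bounds differ by $o_P(n^{-1/2})$ uniformly. Both are uniformly $O_P(n^{-1/2})$, and $\hat s/s\to1$ uniformly in probability. The weak convergence is the Donsker property. □

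For a single pair $(\alpha,z)$, the condition on $\omega_D$ holds whenever $\mathcal Q(\alpha,z)$ is a single point $q$. Then $\sqrt n(T_n-T)$ is asymptotically normal, with variance $\mathrm{Var}[(\max(Y,q)-T)\mathbf 1_{A_z}]/(p(z)-\alpha)^2$.

### 3.5. Optimality

One might hope that another estimator could avoid condition (B). We show that this is impossible in each of the following models, even though only one real parameter is unknown.

**Model I (fixed thresholds).** Let $z$ be a heavy-tailed point of a given law $P$, with $p(z)<1$. For $0<\theta<1$, let

$$P_\theta=\theta P(\cdot\mid A_z)+(1-\theta)P(\cdot\mid A_z^c).$$

The point $z$ is fixed and the level varies.

**Model II (fixed level).** Let $d=2$, and let $Y$ have a given law with $0<\mathbb EY<\infty$ and $\limsup_{u\uparrow1}\mathrm{VaR}_u(Y)/\mathrm{TVaR}_u(Y)<1$. Let $Z$ be independent of $Y$ and exponential with rate $\theta>0$. The level $\alpha\in(0,1)$ is fixed and $z$ varies.

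**Theorem 3.12.** *Let $\delta_n>0$ be nonincreasing, with $\sqrt n\,\delta_n$ nondecreasing, and suppose that (B) fails. In either model, let $\tilde T_n(\alpha,z)$ be any jointly Borel function of $(\alpha,z)$ and the first $n$ observations. Then, for Lebesgue almost every $\theta$,*

$$P_\theta\Big(\sup_{p_\theta(z)-\alpha\ge\delta_n}\big|\tilde T_n(\alpha,z)/T_\theta(\alpha,z)-1\big|\to0\Big)=0,$$

*where the supremum is over the argument that varies.*

The proof uses an almost-everywhere version of the iterated logarithm lower bounds of Farrell [13] and Duchi and Haque [10]. The change of measure over disjoint events is of the kind used in sequential testing; see also [6].

**Lemma 3.13.** *Let $I$ be an open interval and $C>0$. Suppose that the laws $P_\theta$, $\theta\in I$, are mutually absolutely continuous and satisfy*

$$\int\Big(\frac{dP_{\theta'}}{dP_\theta}\Big)^2dP_\theta\le1+C(\theta'-\theta)^2,\qquad\theta,\theta'\in I. \tag{3.8}$$

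*Let $\sqrt n\,\delta_n$ be positive and nondecreasing, with $\liminf\delta_n/\lambda_n<\infty$. For any estimators $\hat\theta_n$, we have $P_\theta(\hat\theta_n-\theta=o(\delta_n))=0$ for almost every $\theta\in I$.*

*Proof.* Choose $K$ such that $\delta_n\le K\lambda_n$ infinitely often, and put $\epsilon=1/(12K\sqrt C)$. If the assertion fails, there are $N$ and $\eta>0$ such that

$$S=\{\theta:P_\theta(|\hat\theta_m-\theta|\le\epsilon\delta_m\text{ for all }m\ge N)\ge\eta\}$$

has positive outer measure. By the Lebesgue density theorem, $S$ has a point $\theta_0$ of outer density one. In particular, $S$ meets $(\theta_0+4a,\theta_0+6a)$ for all small $a>0$.

Take a large $n$ with $\delta_n\le K\lambda_n$, and set

$$m_j=64^j,\qquad J=\{j:\sqrt n\le m_j\le n\},\qquad a_j=\epsilon K\sqrt{2\log\log n/m_j}.$$

By monotonicity, $\epsilon\delta_{m_j}\le a_j$ for $j\in J$. These $a_j$ are uniformly small, so we can choose $\theta_j\in S\cap(\theta_0+4a_j,\theta_0+6a_j)$.

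Let $B_j$ be the event that $j$ is the first index in $J$ with $|\hat\theta_{m_j}-\theta_0|>2a_j$. These events are disjoint, and $B_j$ depends only on the first $m_j$ observations.

On the event that defines $\theta_j\in S$, we have $|\hat\theta_{m_j}-\theta_0|>3a_j$. For $k<j$ in $J$, we also have

$$|\hat\theta_{m_k}-\theta_0|\le a_k+6a_j<2a_k,$$

because $a_j\le a_k/8$. Hence $P_{\theta_j}(B_j)\ge\eta$. The Cauchy–Schwarz inequality and (3.8) give

$$\eta^2\le P_{\theta_0}(B_j)\exp(36Cm_ja_j^2)=P_{\theta_0}(B_j)\sqrt{\log n}.$$

Summing over $J$ yields $\eta^2|J|\le\sqrt{\log n}$. This is impossible for large $n$, since $|J|$ is of order $\log n$. □

*Proof of Theorem 3.12.* The left side of (3.8) equals $1+(\theta'-\theta)^2/(\theta(1-\theta))$ in Model I. In Model II it equals $1+(\theta'-\theta)^2/(\theta(2\theta'-\theta))$ when $2\theta'>\theta$. Each parameter set is therefore covered by countably many intervals on which (3.8) holds.

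We may replace $\delta_n$ by $\max(\delta_n,\lambda_n)$ for large $n$. This shrinks the domain of the supremum and preserves the hypotheses. Since (B) fails, $\delta_n\to0$.

In both models,

$$T_\theta(\alpha,z)=\psi(1-\alpha/p_\theta(z)),$$

where $\psi$ is a known continuous function satisfying (2.6). It is $\psi(v)=h(vp(z),z)$ in Model I and $\psi(v)=\mathrm{TVaR}_{1-v}(Y)$ in Model II.

In Model I, take $z_n=z$ and $\alpha_n=p_n(z)-2\delta_n$. In Model II, take $\alpha_n=\alpha$, and let $z_n$ be the empirical $(\alpha+2\delta_n)$-quantile of $Z$. By (R1), wp1

$$\delta_n\le p_\theta(z_n)-\alpha_n\le3\delta_n$$

for large $n$. Thus $v_n=1-\alpha_n/p_\theta(z_n)$ is of order $\delta_n$.

On the event in the theorem, $\tilde T_n(\alpha_n,z_n)/\psi(v_n)\to1$. Near zero, $\psi$ is strictly decreasing and unbounded. Hence, for large $n$, the equation $\psi(\hat v_n)=\tilde T_n(\alpha_n,z_n)$ has a unique solution near zero, and (2.6) gives $\hat v_n/v_n\to1$. It follows that

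$$\hat p_n=\alpha_n/(1-\hat v_n)=p_\theta(z_n)+o(\delta_n).$$

Set $\hat\theta_n=\hat p_n$ in Model I and $\hat\theta_n=-\log(1-\hat p_n)/z_n$ in Model II, with $\hat\theta_n=0$ whenever these are undefined. In Model II, $z_n$ converges to a positive limit. In both cases $\hat\theta_n-\theta=o(\delta_n)$ almost surely on the event in the theorem, and Lemma 3.13 finishes the proof. □

## 4. Examples

We consider the lower orthant under Assumption A(1/2). In the first two examples, $\mathcal Z=\{z:p(z)\ge\alpha_0\}$ with $0<\alpha_0<1$. The set $D_n$ then contains the whole TVaR surface at every level $\alpha\ge\alpha_0$, apart from the strip $p(z)-\alpha<\delta_n$.

### 4.1. Moment conditions

Suppose that $P(Y=0)<\alpha_0$. Then

$$c_0\ge\int_0^{\alpha_0}\mathrm{VaR}_u(Y)\,du>0,$$

and (2.5) gives $W_n\le Y/(c_0\delta_n)$. The following statements therefore hold for any dependence structure.

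- For $\delta_n=\delta_1n^{-\beta}$ with $0\le\beta<1/2$, the condition $\mathbb EY^{1/(1-\beta)}<\infty$ implies $e_n\to0$ wp1. In particular, a finite mean gives uniform consistency at any fixed distance from the boundary.
- Since $n\delta_n\ge\delta_1\sqrt n$, a finite variance implies (S). In that case (B) alone gives $e_n\to0$ wp1.

### 4.2. Copulas with a positive density

Suppose that the margins are continuous and that the copula has a continuous positive density on $[0,1]^d$. The Frank copula used in [4] is an example. Let $\delta_n\to0$ and $L(s)=s\,\mathrm{TVaR}_{1-s}(Y)$.

There is $c>0$ such that $c\,P(Y>t)\le G(t,z)\le P(Y>t)$ on $\mathcal Z$. Since $(\infty,\dots,\infty)\in\mathcal Z$, it follows that

$$Y/L(\delta_n)\le W_n\le Y/(cL(\delta_n)).$$

By (3.3), multiplying $W_n$ by a positive constant does not affect (S). Hence (S) is equivalent to the univariate condition

$$\sum_nP\big(Y>n\delta_n\mathrm{TVaR}_{1-\delta_n}(Y)\big)<\infty. \tag{4.1}$$

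Suppose that $L$ is regularly varying at zero with index $1-\gamma$, where $0\le\gamma<1$. Let $v_n=n^{-1-\eta}$ with $0<\eta<(1-\gamma)/4$. Potter's bounds [5] give $L(v_n)/L(\delta_n)=O(n^{-(1-\gamma)/4})$. For large $n$, therefore,

$$\mathrm{VaR}_{1-v_n}(Y)\le L(v_n)/v_n\le nL(\delta_n).$$

The $n$th term of (4.1) is then at most $v_n$, and (S) holds.

In particular, let $P(Y>t)$ be regularly varying with index $-1/\gamma$, where $0<\gamma<1$. For each $z\in\mathcal Z$, the ratio $G(t,z)/P(Y>t)$ has a positive limit, so $z$ is heavy tailed. By Theorem 3.5(c), *$e_n\to0$ wp1 if and only if $\delta_n/\lambda_n\to\infty$.*

For heavier tails, (S) can be the binding condition. If $P(Y>t)\sim t^{-1}(\log t)^{-a}$ with $a>1$, then $L(s)$ is of order $(\log(1/s))^{1-a}$, and (4.1) becomes

$$\sum_{n\ge2}\frac{(\log(1/\delta_n))^{a-1}}{n(\log n)^a}<\infty .$$

The mean is finite, yet uniform strong consistency fails for $\delta_n=\delta_1n^{-\beta}$, however small $\beta>0$ is.

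### 4.3. The critical scale

Let $\mathcal Z=\{z\}$ with $0<p(z)<1$, and put $\sigma^2=p(z)(1-p(z))$. Suppose that $h(\cdot,z)$ is regularly varying at zero with index $-\gamma$, where $0\le\gamma<1$. Take $\delta_n=c\lambda_n$ for large $n$.

If $c<\sigma$, then (R2) shows that wp1 $e_n=\infty$ infinitely often. If $c>\sigma$, then

$$\limsup_ne_n=(1-\sigma/c)^{-\gamma}-1\quad\text{wp1}. \tag{4.2}$$

To see this, let $\xi_n=p_n(z)-p(z)$ and $0<\epsilon<1-\sigma/c$. The argument of Section 4.2 verifies (S) for the sequence $\epsilon\delta_n$. By Proposition 3.8, uniformly in $s=p(z)-\alpha\ge\delta_n$,

$$T_n/T=(1+o(1))\,h(s+\xi_n,z)/h(s,z)=(1+\xi_n/s)^{-\gamma}+o(1).$$

For the last equality, use the uniform convergence theorem [5] when $s\le K\delta_n$, use (2.5) when $s>K\delta_n$, and let $K\to\infty$. Since $\limsup\pm\xi_n/\delta_n=\sigma/c$ wp1, (4.2) follows.

When $\gamma=0$, the estimator is thus consistent although (B) fails. The heavy-tail hypothesis in Theorem 3.5(c) cannot simply be dropped.

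## 5. Conclusion

Under Assumption A, a single series determines whether the empirical upper orthant TVaR is uniformly strongly consistent. The same series is necessary in the lower orthant, where the tail mass must also be estimated. For heavy-tailed risks, that additional error creates a boundary layer of width of order $\sqrt{\log\log n/n}$. In the two models of Section 3.5, no estimator is uniformly strongly consistent up to that layer. Outside it, under the conditions of Section 3.4, the error obeys an exact law of the iterated logarithm and a uniform Gaussian approximation.

Some questions remain. The necessity of (S) concerns uniformity over levels and thresholds jointly; along the curve of a single level, we have shown only that (S) and (B) are sufficient. For light tails and $\delta_n$ of order $\lambda_n$, we have treated only the setting of Section 4.3. Serially dependent observations are covered only by the pointwise criterion of Proposition 3.2.
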